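\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ce}[1]{[\![#1]\!]}
\newcommand{\uV}{\overline{V}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uF}{\overline{F}}
\newcommand{\lF}{\underline{F}}
\newcommand{\uS}{\overline{S}}
\newcommand{\lS}{\underline{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Telescoping Proof of the Convergence of\\ Tropical Dynamic Programming}
\author{Claude}
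\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tropical Dynamic Programming (TDP) encloses the value functions of a Multistage Stochastic optimization Problem (MSP) between upper and lower approximations, which it refines along the so-called problem-child trajectory. Akian, Chancelier and Tran proved that, for Lipschitz MSP with independent finite noises, the gap between the two approximations vanishes along this trajectory.

We derive their theorem from one telescoping sum: the gap at a trial point is at most the total amount by which the current iteration reduces the gaps. This amount tends to zero because the approximations converge uniformly. No subsequence is extracted and no packing argument is needed.

The proof requires nothing of the sequence of controls. As an illustration, we apply it to partially observed problems.
\end{abstract}

\section{Introduction}

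We consider a system controlled over $T$ stages, with states in $\R^n$ and controls in $\R^m$. At stage $t$ a noise $\mathbf{W}_{t+1}$ is revealed, after which a control is chosen, a cost is paid and the state moves. Given an initial state $x_0$, the associated Multistage Stochastic optimization Problem (MSP) is
\begin{equation}
\label{MSP}
\begin{aligned}
&\min_{\mathbf{X},\mathbf{U}}\ \E\Big[\sum_{t=0}^{T-1}c_t^{\mathbf{W}_{t+1}}(\mathbf{X}_t,\mathbf{U}_t)+\psi(\mathbf{X}_T)\Big]\\
&\text{s.t. }\ \mathbf{X}_0=x_0,\quad \mathbf{X}_{t+1}=f_t^{\mathbf{W}_{t+1}}(\mathbf{X}_t,\mathbf{U}_t),\quad
\sigma(\mathbf{U}_t)\subset\sigma(\mathbf{W}_1,\dots,\mathbf{W}_{t+1}).
\end{aligned}
\end{equation}
The costs $c_t^w$ and $\psi$ take values in $\R\cup\{+\infty\}$, so that they also encode the constraints.

\begin{assumption}[Finite independent noises]
\label{noise}
The noises $\mathbf{W}_1,\dots,\mathbf{W}_T$ are independent and take finitely many values.
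\end{assumption}

At stage $t$, the letter $w$ ranges over the support of $\mathbf{W}_{t+1}$, and $p_w>0$ is its probability. With the convention that $+\infty$ absorbs every sum, the \emph{Bellman operators} and the \emph{value functions} are given by
\begin{equation}
\label{Bellman}
\B_t(\phi)(x)=\sum_w p_w\inf_{u\in\R^m}\Big(c_t^w(x,u)+\phi\big(f_t^w(x,u)\big)\Big),
\qquad V_T=\psi,\qquad V_t=\B_t(V_{t+1}).
\end{equation}

For convex problems, the Stochastic Dual Dynamic Programming (SDDP) algorithm of Pereira and Pinto \cite{PP} approximates $V_t$ from below by affine cuts. Philpott, de Matos and Finardi \cite{PMF} added upper approximations. Baucke, Downward and Zakeri \cite{BDZ} obtained a convergent deterministic method by steering the forward pass toward the largest gap, which is the \emph{problem-child} rule. In \cite{ACT}, Akian, Chancelier and Tran introduced Tropical Dynamic Programming (TDP), which applies this rule to minima and maxima of general Lipschitz functions. Their main result \cite[Theorem~10]{ACT} is that the gap vanishes along the trajectories so generated.

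We know of two kinds of proof for such statements. The proof in \cite{ACT} is a backward induction on accumulation points. It shows that the controls remain in a compact set, extracts a subsequence along which states and controls converge, and passes to the limit through the dynamics. The second kind, developed by Lan \cite{Lan}, Zhang and Sun \cite{ZS} and Forcier and Lecl\`ere \cite{FL}, fixes a tolerance for each stage and keeps track of the points where it is met. One shows that each unsuccessful iteration creates a new such point far from the earlier ones, and concludes by packing. This also yields complexity bounds. Both kinds of proof compare trial points that come from different iterations.

Here we work within a single iteration. Writing $G_t^k$ for the gap function and $x_t^k$ for the trial point at stage $t$ and iteration $k$, we show that
\begin{equation}
\label{intro}
G_t^k(x_t^k)\ \le\ \sum_{s=t}^{T}\big(G_s^k-G_s^{k+1}\big)(x_s^k).
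\end{equation}
The right-hand side is made of increments of uniformly convergent sequences, so it tends to zero.

The idea of bounding an error by the updates made along a path comes from the analysis of real-time dynamic programming by Efroni, Merlis, Ghavamzadeh and Mannor \cite[Lemma~2]{EMGM}. Lecl\`ere \cite{Lec} recently carried it over to SDDP with random sampling. These two works, the closest to ours in method, use an identity in expectation for a one-sided approximation, and \cite{Lec} explicitly leaves the problem-child rule to packing arguments. Our observation is that, for the two-sided gap, this rule gives the pathwise inequality \eqref{intro}, and that uniform convergence then finishes the proof. The fact that a shift of the iteration index is harmless for monotone equi-Lipschitz approximations was already used by Girardeau, Lecl\`ere and Philpott \cite{GLP}. This article proceeds as follows.
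\begin{enumerate}
\item Section~\ref{sec:TDP} recalls the assumptions and the algorithm of \cite{ACT}.
\item Section~\ref{sec:convergence} proves the convergence theorem directly from these definitions.
\item Section~\ref{sec:POMDP} applies the same proof to partially observed problems.
\end{enumerate}

\section{The TDP algorithm for Lipschitz MSP}
\label{sec:TDP}

\subsection{Lipschitz MSP}

Set $X_T=\dom\psi$ and, for $t\in\ce{0,T-1}$,
\[
X_t=\bigcap_w\big\{x \mid \exists u,\ c_t^w(x,u)<+\infty\big\},
\qquad
\cU_t^w(x)=\big\{u \mid c_t^w(x,u)<+\infty,\ f_t^w(x,u)\in X_{t+1}\big\}.
\]

\begin{assumption}[Compact state sets]
\label{compact}
The sets $X_0,\dots,X_T$ are nonempty and compact, and $x_0\in X_0$.
\end{assumption}

\begin{assumption}[Lipschitz data]
\label{lipschitz}
The maps $c_t^w$ and $f_t^w$ are Lipschitz on $\dom c_t^w$, and $\cU_t^w$ is Lipschitz on $X_t$ for the Hausdorff distance.
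\end{assumption}

\begin{assumption}[Recourse]
\label{recourse}
For $x\in X_t$, every set $\cU_t^w(x)$ is nonempty and compact.
\end{assumption}

If $\phi=+\infty$ outside $X_{t+1}$, then $\B_t(\phi)=+\infty$ outside $X_t$, and the infimum in \eqref{Bellman} may be taken over $\cU_t^w(x)$. We therefore regard the value function and its approximations at stage $t$ as functions on $X_t$, extended by $+\infty$. It is clear from \eqref{Bellman} that $\B_t$ is \emph{order preserving}: $\phi\le\phi'$ implies $\B_t(\phi)\le\B_t(\phi')$.

\subsection{Selection functions}

Fix constants $L_0,\dots,L_T$. The \emph{basic functions} at stage $t$ are real-valued $L_t$-Lipschitz functions on $X_t$. In \cite{ACT}, $L_t$ is a particular Lipschitz constant of $V_t$; its value plays no role here.

\begin{definition}[Selection functions]
\label{selection}
Let $t<T$. To a nonempty finite set $F$ of basic functions at stage $t+1$ and a point $x\in X_t$, the \emph{selection functions} $\uS_t$ and $\lS_t$ associate basic functions at stage $t$ such that, on $X_t$,
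\[
\uS_t(F,x)\ge\B_t\Big(\min_{\phi\in F}\phi\Big),
\qquad
\lS_t(F,x)\le\B_t\Big(\max_{\phi\in F}\phi\Big)
\qquad\text{(\emph{validity})},
\]
with equality at the point $x$ in both (\emph{tightness}). To a point $x\in X_T$, the selection functions $\uS_T$ and $\lS_T$ associate basic functions such that $\lS_T(x)\le\psi\le\uS_T(x)$ on $X_T$, again with equality at $x$.
\end{definition}

\subsection{Iterations along the problem-child trajectory}

TDP maintains finite sets $\uF_t^k$ and $\lF_t^k$ of basic functions, which are empty for $k=0$. For $k\ge1$ they define the approximations and their \emph{gap},
\[
\uV_t^k=\min_{\phi\in\uF_t^k}\phi,\qquad
\lV_t^k=\max_{\phi\in\lF_t^k}\phi,\qquad
G_t^k=\uV_t^k-\lV_t^k\quad\text{on }X_t .
\]
Iteration $k$ has two phases.

\medskip
\noindent\emph{Forward phase.} Set $x_0^k=x_0$. For $t=0,\dots,T-1$, choose for each $w$
\begin{equation}
\label{control}
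u^w\in\argmin_{u\in\cU_t^w(x_t^k)}\Big(c_t^w(x_t^k,u)+\lV_{t+1}^k\big(f_t^w(x_t^k,u)\big)\Big),
\qquad y^w=f_t^w(x_t^k,u^w)\in X_{t+1}.
\end{equation}
Then take for $x_{t+1}^k$ one of the points $y^w$ with the largest gap, so that
\begin{equation}
\label{child}
G_{t+1}^k(x_{t+1}^k)=\max_w G_{t+1}^k(y^w).
\end{equation}

\noindent\emph{Backward phase.} Add $\uS_T(x_T^k)$ to $\uF_T^k$ to obtain $\uF_T^{k+1}$. For $t=T-1,\dots,0$, add $\uS_t(\uF_{t+1}^{k+1},x_t^k)$ to $\uF_t^k$ to obtain $\uF_t^{k+1}$. Update the sets $\lF_t^k$ in the same way, using $\lS_t$.

\medskip
For $k\ge1$, the minimum in \eqref{control} is that of a continuous function over a nonempty compact set, so it is attained. For $k=0$ there is no finite approximation yet, and we allow any trial points $x_t^0\in X_t$. Ties may be broken arbitrarily.

\section{Convergence of TDP by a telescoping sum}
\label{sec:convergence}

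Assumptions~\ref{noise} to~\ref{recourse} are in force, and $k\ge1$ throughout. We first construct the limit functions that appear in the theorem. Their existence is stated in \cite[Proposition~7]{ACT}; we include a proof.

\begin{proposition}[Limits of the approximations]
\label{limits}
For every $t\in\ce{0,T}$, we have on $X_t$
\begin{equation}
\label{sandwich}
\lV_t^k\le\lV_t^{k+1}\le V_t\le\uV_t^{k+1}\le\uV_t^k ,
\end{equation}
and the two sequences converge uniformly to $L_t$-Lipschitz functions $\lV_t^*\le V_t\le\uV_t^*$.
\end{proposition}

\begin{proof}
The outer inequalities hold because basic functions are never removed. The bounds $\lV_t^k\le V_t\le\uV_t^k$ hold for all $k$ at $t=T$, by validity. If they hold at $t+1$, then validity and order preservation place every upper basic function selected at stage $t$ above $\B_t(V_{t+1})=V_t$, and every lower one below it. So they hold at $t$.

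By \eqref{sandwich}, both sequences have finite pointwise limits. Finite minima, finite maxima and pointwise limits of $L_t$-Lipschitz functions are $L_t$-Lipschitz. The convergence is then uniform by Dini's argument: for $\varepsilon>0$, the compact sets $\{x\in X_t\mid \uV_t^k(x)-\uV_t^*(x)\ge\varepsilon\}$ decrease with $k$ and have empty intersection, so they are eventually empty. The same applies to $\lV_t^*-\lV_t^k$.
\end{proof}

Next, the updated gap at a trial point is at most the old gap at the following one. This is the usual property of the problem-child rule, and it is inequality (11) in \cite{ACT}.

\begin{lemma}[Effect of one update]
\label{step}
We have $G_T^{k+1}(x_T^k)=0$, and $G_t^{k+1}(x_t^k)\le G_{t+1}^k(x_{t+1}^k)$ for $t<T$.
\end{lemma}

\begin{proof}
By tightness and \eqref{sandwich}, both $\uV_T^{k+1}$ and $\lV_T^{k+1}$ equal $\psi$ at $x_T^k$. For $t<T$, write $x=x_t^k$ and $c^w=c_t^w(x,u^w)$, with $u^w$ and $y^w$ as in \eqref{control}. Then
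\begin{align*}
\uV_t^{k+1}(x)&\le\B_t(\uV_{t+1}^{k+1})(x)\le\B_t(\uV_{t+1}^{k})(x)\le\sum_w p_w\big(c^w+\uV_{t+1}^k(y^w)\big),\\
\lV_t^{k+1}(x)&\ge\B_t(\lV_{t+1}^{k+1})(x)\ge\B_t(\lV_{t+1}^{k})(x)=\sum_w p_w\big(c^w+\lV_{t+1}^k(y^w)\big).
\end{align*}
Each line uses, in order, the tightness of the function just added, order preservation, and the choice of $u^w$ in \eqref{control}. Subtracting gives $G_t^{k+1}(x)\le\sum_w p_wG_{t+1}^k(y^w)$, which is at most $G_{t+1}^k(x_{t+1}^k)$ by \eqref{child}.
\end{proof}

We can now prove \cite[Theorem~10]{ACT}, together with the estimate \eqref{intro}.

\begin{theorem}[The gap vanishes along problem-child trajectories]
\label{main}
Under Assumptions~\ref{noise} to~\ref{recourse}, for every $t\in\ce{0,T}$,
\begin{equation}
\label{estimate}
0\ \le\ \uV_t^k(x_t^k)-\lV_t^k(x_t^k)\ \le\ \sum_{s=t}^{T}\big(G_s^k-G_s^{k+1}\big)(x_s^k)\ \xrightarrow[k\to+\infty]{}\ 0 .
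\end{equation}
Moreover, $\uV_t^*(x_t^*)=\lV_t^*(x_t^*)=V_t(x_t^*)$ at every accumulation point $x_t^*$ of $(x_t^k)_k$.
\end{theorem}

\begin{proof}
Fix $k$, and put $a_s=G_s^k(x_s^k)$ for $s\le T$ and $a_{T+1}=0$. By Lemma~\ref{step},
\[
a_s-a_{s+1}\ \le\ \big(G_s^k-G_s^{k+1}\big)(x_s^k).
\]
Summing over $s\in\ce{t,T}$ gives the upper bound in \eqref{estimate}, and $a_t\ge0$ by \eqref{sandwich}. Each term of the sum tends to $0$, since $(G_s^k)_k$ converges uniformly on $X_s$.

Finally, the continuous function $G_t^*=\uV_t^*-\lV_t^*$ satisfies $0\le G_t^*(x_t^k)\le G_t^k(x_t^k)\to0$. It therefore vanishes at $x_t^*$, and $V_t$ lies between $\lV_t^*$ and $\uV_t^*$.
\end{proof}

\begin{remark}[What is no longer needed]
Proposition~\ref{limits} and Lemma~\ref{step} are shared with the proof in \cite{ACT}. The sum above replaces all the rest of that proof: the compactness of the set of controls (Lemma~8 there), the limits along converging sequences of points (Lemma~9), and the induction on accumulation points. We have not used the Lipschitz regularity of $\B_t$ or of $V_t$ either. Assumption~\ref{lipschitz} and the compactness in Assumption~\ref{recourse} served only to ensure that the minimum in \eqref{control} is attained.
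\end{remark}

\section{Illustration in the partially observed framework}
\label{sec:POMDP}

The extension of TDP to Partially Observed Markov Decision Processes (POMDP) is listed among the perspectives of \cite{ACT}. The state is then a belief $b$ in a simplex $\Delta$, and there are finitely many controls and observations. A control $u$ has a finite cost $c_t(b,u)$ and produces the observation $o$ with probability $p_t(o\mid b,u)$. When this probability is positive, the next belief is $\tau_t(b,u,o)\in\Delta$. The Bellman operator becomes
\begin{equation}
\label{pomdp}
\B_t(\phi)(b)=\min_u\Big(c_t(b,u)+\sum_{o}p_t(o\mid b,u)\,\phi\big(\tau_t(b,u,o)\big)\Big),
\end{equation}
where only observations of positive probability are summed.

In the forward phase, choose a control $u$ that attains the minimum in $\B_t(\lV_{t+1}^k)(x_t^k)$. Among the possible next beliefs $\tau_t(x_t^k,u,o)$, move to one where $G_{t+1}^k$ is largest. Smith and Simmons \cite{SS} introduced and analysed a closely related rule for discounted POMDP.

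\begin{corollary}[TDP for POMDP]
Let $X_t=\Delta$ for all $t$, and let the selection functions satisfy Definition~\ref{selection} for the operators \eqref{pomdp}. With the forward phase just described, the conclusions of Theorem~\ref{main} hold.
\end{corollary}

\begin{proof}
The operators \eqref{pomdp} are order preserving and $\Delta$ is compact, so the proof of Proposition~\ref{limits} applies. The proof of Lemma~\ref{step} applies with $p_w$, $c^w$ and $y^w$ replaced by $p_t(o\mid x,u)$, $c_t(x,u)$ and $\tau_t(x,u,o)$. The proof of Theorem~\ref{main} uses only these two results.
\end{proof}

No regularity of $\tau_t$ is required. This is convenient because Bayes' rule may be singular where an observation has probability zero.

\section*{Conclusion}

\begin{itemize}
\item Validity, the Lipschitz bound on basic functions and the compactness of the state sets make the approximations \emph{converge uniformly}.
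\item Tightness and the problem-child rule bound the gap at a trial point by the \emph{progress of the current iteration}.
\item Together, these two facts force the gap to vanish along the problem-child trajectory.
\end{itemize}

\section*{Perspectives}

\begin{itemize}
\item Our argument is qualitative. It would be interesting to know whether the iteration bounds obtained by packing in \cite{ZS,FL} can be recovered from \eqref{intro}.
\item Pruning basic functions may destroy the monotonicity in \eqref{sandwich}. One may ask which pruning rules still give uniform convergence and Lemma~\ref{step}.
\end{itemize}

\end{document}
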